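\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\begin{center}
\LARGE\textbf{STAR DISCREPANCY BOUNDS FOR LACUNARY POINT SETS WITH A SHORT RATIONAL STARTING POINT}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. L\"obbe showed that for $d\geq2$ the first $N$ points of the doubling orbit of a uniformly distributed point in $[0,1)^d$ have star discrepancy $\mathcal O(\sqrt{d\log d/N})$ with high probability. This takes about $N$ random binary digits per coordinate. We prove that for $N\geq 2d$ only $\mathcal O(\log N\log(N/d))$ digits per coordinate are needed. The starting point can be a random rational point whose denominator is a typical prime of this length, and the discrepancy is then $\mathcal O(\sqrt{d/N})$ with high probability. If $N/d$ is large and $N$ is polynomially bounded in $d$, this length is optimal up to a constant factor. The upper bound follows from a general theorem: a random point set with independent coordinates satisfies the Monte Carlo bound once each coordinate satisfies a weighted Bernstein inequality for moments up to order $C\log(N/d)$. We also show that the least possible growth of an integer sequence $(M_n)$ for which $(\langle M_nx\rangle)$, with $x$ random, satisfies this bound in all dimensions $d\leq N/2$ is $\exp(\Theta(\log^2n))$.
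\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_N$ be points in $[0,1)^d$, with $x_n=(x_{n,1},\ldots,x_{n,d})$. Their \textit{star discrepancy} is
\begin{equation*}
 D_N^*=D_N^*(x_1,\ldots,x_N)=\sup_{y\in[0,1]^d}\left|\frac1N\sum_{n=1}^N\one_{[0,y)}(x_n)-\lambda([0,y))\right|,
\end{equation*}
where $[0,y)=\prod_{i=1}^d[0,y_i)$ and $\lambda$ is Lebesgue measure. Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01} proved that $D_N^*\leq C\sqrt{d/N}$ can be achieved for all $N$ and $d$, with an absolute constant $C$. Equivalently, $\mathcal O(d\delta^{-2})$ points suffice for discrepancy $\delta$. Neither exponent can be lowered, by results of \cite{HNWW01,H04} and of Dick \cite{D26}. The proof uses independent uniformly distributed points, and Aistleitner and Hofer \cite{AH14} quantified its probability of success. We say that a random point set \textit{satisfies the Monte Carlo bound with constant $C$} if
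\begin{equation}\label{MC}
 \PP\left(D_N^*\leq C\sqrt{\frac{d+\log(1/\varepsilon)}{N}}\right)\geq1-\varepsilon\qquad\text{for all }\varepsilon\in[1/N,1).
\end{equation}

In the absence of an explicit construction, one would like to know how simple such a point set can be and how little randomness it needs. With this motivation L\"obbe \cite{L14} studied the lacunary point set
\begin{equation}\label{orbit}
 x_n=\langle2^{n-1}x_1\rangle,\qquad 1\leq n\leq N,
\end{equation}
where $\langle\cdot\rangle$ is the coordinatewise fractional part. For $d\geq2$ and $x_1$ uniformly distributed in $[0,1)^d$ he obtained the bound $\mathcal O(\sqrt{d\log d/N})$. Each new point costs one new random digit per coordinate, so about $dN$ digits are used in all. Neum\"uller and Pillichshammer \cite{NP16} proved a digital analogue. Unions of randomly shifted Korobov point sets use $\mathcal O(d\sqrt N\log N)$ digits and satisfy the weaker bound $\mathcal O(d\log N/\sqrt N)$, see \cite{DP26a,DD26}. Cryptographic generators are considered in \cite{GGP21}. Most recently Suzuki \cite{S26} reached the order $\sqrt{d/N}$ with random polynomials of degree $\mathcal O(d\log(N/d))$, that is, with $\mathcal O(d^2\log N\log(N/d))$ digits for $N\geq2d$.

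We keep the point set (\ref{orbit}) and ask how many digits its starting point really needs. Truncating the binary expansion of $x_1$ makes the orbit collapse to $0$, but an odd denominator avoids this. Our main result determines the necessary length of the denominator in the range where $N$ is polynomial in $d$.

\begin{theorem}\label{main}
\textup{(a)} There is an absolute constant $C$ with the following property. Let $d\geq1$ and $N\geq2d$. Then for all primes $p$, with at most
\begin{equation*}
 \exp\bigl(C\log N\log(N/d)\bigr)
\end{equation*}
exceptions, the point set \textup{(\ref{orbit})} with $x_1$ uniformly distributed on $\{0,\frac1p,\ldots,\frac{p-1}p\}^d$ satisfies the Monte Carlo bound with constant $C$.

\textup{(b)} For $\alpha>1$ and $\beta\geq1$ there is $N_0=N_0(\alpha,\beta)$ with the following property. Let $N_0d\leq N\leq d^\alpha$ and let $p$ be any positive integer. If \textup{(\ref{orbit})} has $D_N^*\leq\beta\sqrt{d/N}$ for some $x_1\in p^{-1}\ZZ^d\cap[0,1)^d$, then
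\begin{equation*}
 \log p\geq\frac1{40\alpha}\log N\log(N/d).
\end{equation*}
\end{theorem}

By Chebyshev's estimates, (a) applies to all but a proportion $1/N$ of the primes below $\exp(C'\log N\log(N/d))$, for a suitable absolute $C'$. Thus the number of digits per coordinate drops from $N$ to $\mathcal O(\log^2N)$, and the factor $\sqrt{\log d}$ disappears as well.

The proofs in \cite{AH14,L14,S26} show that each of exponentially many boxes is exceptional with probability exponentially small in $d$. Such an estimate is not available here. For instance, with probability $1/p$ the first coordinate of every point is zero, and $\log p$ may be as small as $\mathcal O(\log d)$. We use the independence of the coordinates in place of independence of the points.

Call $(x_{1,i},\ldots,x_{N,i})$ the $i$th \textit{column} of the point set. Let $m\geq1$ be an integer and $K\geq1$. A random vector $X\in[0,1)^N$ is called \textit{$(m,K)$-regular} if
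\begin{equation}\label{reg}
 \left\|\sum_{n=1}^Nz_n\bigl(\one_I(X_n)-|I|\bigr)\right\|_{L^{2q}}\leq K\left(\sqrt{q|I|}\,|z|_2+q|z|_\infty\right)
\end{equation}
for all intervals $I=[a,b)\subseteq[0,1)$, all $z\in\mathbb R^N$ and all integers $1\leq q\leq m$. This is a one-dimensional condition which involves only moments of order at most $2m$.

\begin{theorem}\label{general}
There is an absolute constant $L$, and for each $K\geq1$ a constant $C_K$, with the following property. Let $N\geq2d$ and $m\geq L\log(N/d)$. If the columns of a random set of $N$ points in $[0,1)^d$ are independent and $(m,K)$-regular, then it satisfies the Monte Carlo bound with constant $C_K$.
\end{theorem}

To reach discrepancy $\delta$ with $\mathcal O(d\delta^{-2})$ points one therefore needs $\mathcal O(\log(2/\delta))$ moments, whatever the dimension. Theorem \ref{general} also tells us how far the lacunary growth of $2^n$ can be relaxed.

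\begin{corollary}\label{slow}
There are an absolute constant $C$ and an increasing sequence of positive integers $M_n\leq\exp(C\log^2n)$ such that, for all $N\geq2d$ and $x$ uniformly distributed in $[0,1)^d$, the points $\langle M_1x\rangle,\ldots,\langle M_Nx\rangle$ satisfy the Monte Carlo bound with constant $C$.

Conversely, let $N$ be sufficiently large, let $d=\lfloor\sqrt N\rfloor$, and let $M_1,\ldots,M_N$ be positive integers not exceeding $\exp(\frac1{100}\log^2N)$. Then for every $x$ these points have $D_N^*\geq\frac12N^{-1/10}$, whereas $\sqrt{d/N}\leq N^{-1/4}$.
\end{corollary}

The next corollary concerns two standard generators. Part (b) removes the factor $d$ from the degree in Suzuki's construction.

\begin{corollary}\label{gen}
There is an absolute constant $C$ such that for $N\geq2d$ the following point sets satisfy the Monte Carlo bound with constant $C$.

\textup{(a)} The points $x_n=\langle g^{n-1}x_1\rangle$, where $p$ is any prime, $x_1$ is uniformly distributed on $\{0,\frac1p,\ldots,\frac{p-1}p\}^d$, and $g\in\{1,\ldots,p-1\}$ avoids a set of at most $\exp(C\log N\log(N/d))$ exceptional multipliers.

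\textup{(b)} The points $x_{n,i}=\iota(\pi_i(\zeta_n))/\ell$, where $\ell\geq N$ is a prime power, $\zeta_1,\ldots,\zeta_N\in\mathbb F_\ell$ are distinct, $\iota:\mathbb F_\ell\to\{0,\ldots,\ell-1\}$ is a bijection, and $\pi_1,\ldots,\pi_d$ are independent uniformly distributed polynomials over $\mathbb F_\ell$ of degree less than $k$, with $k\geq C\log(N/d)$.
\end{corollary}

With $\ell<2N$ a power of two, (b) uses $\mathcal O(d\log N\log(N/d))$ random digits. We show at the end of the paper that the order $\log(N/d)$, both in (b) and in Theorem \ref{general}, cannot be lowered in the range of Theorem \ref{main}(b). We do not claim optimality when $N$ is superpolynomial in $d$. Our constants are effective but, unlike those in \cite{L14,S26}, far too large for numerical use. If only the number of random digits matters, another route is to compose bounded independence with a pseudorandom generator for boxes such as that of \cite{EGLNV98}. This changes the point set and gives no information on the ones above.

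To prove Theorem \ref{general} we reveal the columns one at a time, which writes the discrepancy of a box as a sum of $d$ increments. Some increments may be large. However, for all boxes simultaneously, these occur only at a proportion $\mathcal O(1/m)$ of the coordinates. We integrate those coordinates out and repeat the argument for the resulting error, giving more weight to coordinates that have been exceptional before. After $\mathcal O(\log(N/d))$ rounds the error is negligible.

Several ingredients are known from other settings. Dyadic chaining over bracketing covers comes from Aistleitner \cite{A11} and Gnewuch \cite{G08}. Bounding the number of large inner products uniformly, in dyadic blocks, is familiar from the estimation of covariance matrices \cite{B99,V12}. Iterative reweighting is used as in Chazelle and Welzl \cite{CW89}. The principle that interactions of logarithmic order determine a box goes back to \cite{EGLNV98}, see also \cite{DP26b}. Choosing a modulus at random to avoid linear relations is an idea from the theory of small-bias spaces \cite{AGHP92}. The lower bounds are a variant of Marsaglia's observation \cite{M68} that congruential points lie on few hyperplanes.

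\section{Preliminaries}

We write $[d]=\{1,\ldots,d\}$. The letter $C$ denotes absolute constants which may change from line to line. Intervals and arcs are closed on the left and open on the right.

\begin{lemma}\label{examples}
There is an absolute constant $K_0$ such that for every $m$ the following vectors are $(m,K_0)$-regular:

\textup{(a)} any $2m$-wise independent vector with $|\PP(X_n\in I)-|I||\leq1/N$ for all $n$ and all intervals $I$;

\textup{(b)} the vector $X_n=\langle2^{n-1}X_1\rangle$, with $X_1$ uniformly distributed in $[0,1)$.
\end{lemma}

\begin{proof}
Suppose that $\EE e^{tS}\leq e^{Ct^2\sigma^2}$ for $|t|\leq1/b$. Taking $t=(\sigma/\sqrt q+b)^{-1}$ in $S^{2q}\leq(2q/t)^{2q}(e^{tS}+e^{-tS})$ gives
\begin{equation}\label{mom}
 \|S\|_{L^{2q}}\leq C(\sqrt q\,\sigma+qb).
\end{equation}

In (a) the moments in question are those of a fully independent vector. Centering the sum in (\ref{reg}) changes it by at most $|z|_\infty$. For the centered sum, (\ref{mom}) applies with $b=|z|_\infty$ and $\sigma^2=|I||z|_2^2+|z|_\infty^2$. This proves (a).

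For (b) put $g=\one_I-|I|$ and $S=\sum_nz_ng(X_n)$. By (\ref{mom}) it suffices to prove $\EE e^S\leq\exp(8|I||z|_2^2)$ for $|z|_\infty\leq1/20$. As in \cite{LY73} we use the transfer operator $\mathcal L\phi(t)=\frac12(\phi(t/2)+\phi((t+1)/2))$, which reduces the total variation on $[0,1)$ by a factor of at least two. Define probability densities by
\begin{equation*}
 \phi_1=1,\qquad Z_n=\int_0^1e^{z_ng}\phi_n,\qquad\phi_{n+1}=\mathcal L(e^{z_ng}\phi_n)/Z_n.
\end{equation*}
Then $\EE e^S=\prod_{n=1}^NZ_n$. Let $v_n$ be the total variation of $\phi_n$, so that $v_1=0$ and $|\phi_n-1|\leq v_n$. We have $Z_n\geq e^{-|z_n|}$, and $e^{z_ng}$ has variation at most $2|z_n|e^{|z_n|}$. Hence
\begin{equation*}
 v_{n+1}\leq\tfrac12e^{2|z_n|}\bigl(v_n+2|z_n|(1+v_n)\bigr)\leq\tfrac23v_n+2|z_n|.
\end{equation*}
It follows that $|v|_\infty\leq6|z|_\infty\leq1$ and $|v|_2\leq6|z|_2$. Since $\int g\phi_n=\int_I(\phi_n-1)$ and $e^t\leq1+t+t^2$ for $|t|\leq1$,
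\begin{equation*}
 Z_n\leq1+|I||z_n|v_n+2|I|z_n^2.
\end{equation*}
By the Cauchy--Schwarz inequality, $\sum_n\log Z_n\leq8|I||z|_2^2$.
\end{proof}

Regularity depends on only a few Fourier coefficients. Let $\Lambda(N,m)$ be the set of $k\in\ZZ^N$ with at most $2m$ nonzero entries and $|k|_\infty\leq4mN$. Then
\begin{equation}\label{Lam}
 |\Lambda(N,m)|\leq(9mN^2)^{2m}.
\end{equation}

\begin{lemma}\label{transfer}
Let $X$ be $(m,K)$-regular, and let $X'\in[0,1)^N$ be a random vector with $\EE e^{2\pi\mathrm ik\cdot X'}=\EE e^{2\pi\mathrm ik\cdot X}$ for all $k\in\Lambda(N,m)$. Then $X'$ is $(m,CK)$-regular.
\end{lemma}

\begin{proof}
Identify $[0,1)$ with the circle. Then $X$ satisfies (\ref{reg}) for arcs, with $2K$ in place of $K$. Let $\mathcal J$ be the Jackson kernel, the probability density on $[-1/2,1/2]$ proportional to $(\sin\pi Nt/\sin\pi t)^4$. It is a trigonometric polynomial of degree less than $2N$, and $\int|t|\mathcal J(t)\,dt\leq c/N$ with an absolute constant $c$.

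For an arc $I$ set $\phi_I=\int\one_{I+t}\,\mathcal J(t)\,dt$. Minkowski's inequality gives, for $q\leq m$,
\begin{equation}\label{smooth}
 \Bigl\|\sum_nz_n(\phi_I(X_n)-|I|)\Bigr\|_{L^{2q}}\leq2K\bigl(\sqrt{q|I|}\,|z|_2+q|z|_\infty\bigr).
\end{equation}
The $2q$th power of this sum is a trigonometric polynomial in $X$ with frequencies in $\Lambda(N,m)$. So (\ref{smooth}) holds for $X'$ too.

Let $I'$ be $I$ enlarged by $2c/N$ at both ends, or the whole circle if the ends meet. Markov's inequality gives $\one_I\leq2\phi_{I'}$. Thus (\ref{smooth}) with $z=(1,\ldots,1)$ shows that every arc satisfies
\begin{equation*}
 \Bigl\|\sum_n\one_I(X'_n)\Bigr\|_{L^{2q}}\leq CK(N|I|+q).
\end{equation*}
The symmetric difference of $I$ and $I+t$ is covered by two arcs of length $|t|$. Therefore
\begin{equation*}
 \Bigl\|\sum_nz_n(\one_I-\phi_I)(X'_n)\Bigr\|_{L^{2q}}\leq CK|z|_\infty\int(N|t|+q)\mathcal J(t)\,dt\leq CKq|z|_\infty.
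\end{equation*}
Adding (\ref{smooth}) for $X'$ proves the lemma.
\end{proof}

For a function $F$ on $[0,1)^d$ write
\begin{equation*}
 \mu(F)=\frac1N\sum_{n=1}^NF(x_n),\qquad\lambda(F)=\int F\,d\lambda,\qquad\Delta(F)=\mu(F)-\lambda(F),
\end{equation*}
and put $f_y=\one_{[0,y)}$. We need bracketing covers whose coordinate projections are also small. For $h\geq1$ let $\Gamma_h$ be the set of $y\in(0,1]^d$ such that every $-\log y_i$ is an integer multiple of $2^{-h}/d$ and $\sum_i-\log y_i\leq h$. These sets increase with $h$, and $\sum_i(1-y_i)\leq h$ on $\Gamma_h$. The number of restrictions of points of $\Gamma_h$ to a given set of $s\geq1$ coordinates is at most
\begin{equation}\label{count}
 \binom{h2^hd+s}{s}\leq\left(\frac{e4^hd}{s}\right)^s.
\end{equation}
Let $\mathcal F_h$ consist of the indicator functions
\begin{equation}\label{link}
 F=f_y-\theta f_{y'},\qquad y,y'\in\Gamma_h,\quad y'\leq y,\quad\theta\in\{0,1\},\quad\lambda(F)\leq4\cdot2^{-h},
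\end{equation}
where $y'\leq y$ is meant coordinatewise.

\begin{lemma}\label{chain}
For every point set and every integer $H\geq1$,
\begin{equation*}
 D_N^*\leq2^{1-H}+\sum_{h=1}^H\max_{F\in\mathcal F_h}|\Delta(F)|.
\end{equation*}
\end{lemma}

\begin{proof}
Let $y\in(0,1]^d$. Define $y^{(h)}$ by rounding each $-\log y_i$ up to a multiple of $2^{-h}/d$. This lowers the volume by at most $2^{-h}$. Set $\phi_h=f_{y^{(h)}}$ if $y^{(h)}\in\Gamma_h$. Otherwise $\lambda(f_{y^{(h)}})<e^{-h}$, and we set $\phi_h=0$. With $\phi_0=0$ we have $\phi_{h-1}\leq\phi_h\leq f_y$ and $\lambda(f_y-\phi_h)\leq2^{1-h}$. Thus $\phi_h-\phi_{h-1}\in\mathcal F_h$. If $y\in\Gamma_H$, then $\phi_H=f_y$, so $|\Delta(f_y)|$ is at most the sum in the statement.

For general $y$ we have $\Delta(f_y)\geq\Delta(\phi_H)-2^{1-H}$. For the other direction, enlarge $y$ if necessary until the box has volume $e^{-H}$, and then round each $-\log y_i$ down. This gives $y^+\in\Gamma_H$ with $y^+\geq y$ and $\lambda(f_{y^+}-f_y)\leq e^{-H}+2^{-H}$. Hence $\Delta(f_y)\leq\Delta(f_{y^+})+2^{1-H}$.
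\end{proof}

All our lower bounds come from the following lemma.

\begin{lemma}\label{lower}
Let $x_1,\ldots,x_N\in[0,1)^d$. Suppose that the subsets of $[d]$ can be divided into at most $P$ classes such that, for $u,u'$ in the same class and every $n$, the number $\sum_{i\in u}x_{n,i}-\sum_{i\in u'}x_{n,i}$ is within $1/6$ of an integer.

\textup{(a)} If $\binom dl>P$, then $D_N^*\geq\frac12e^{-4l}$.

\textup{(b)} Let $\alpha>1$, $\beta\geq1$, and let $N_0$ be large in terms of $\alpha$ and $\beta$. If $N_0d\leq N\leq d^\alpha$ and $D_N^*\leq\beta\sqrt{d/N}$, then $\log P\geq\frac1{40\alpha}\log N\log(N/d)$.
\end{lemma}

\begin{proof}
In (a) two different $l$-element sets $u,u'$ lie in the same class. The function
\begin{equation*}
 F(t)=\cos\Bigl(2\pi\sum_{i\in u}t_i-2\pi\sum_{i\in u'}t_i\Bigr)
\end{equation*}
has $\lambda(F)=0$ and $\mu(F)\geq1/2$. It depends on at most $2l$ variables, and its mixed derivatives of order $s$ are bounded by $(2\pi)^s$. So its Hardy--Krause variation $V(F)$ is at most $(1+2\pi)^{2l}\leq e^{4l}$. Now use the Koksma--Hlawka inequality $|\Delta(F)|\leq V(F)D_N^*$, see \cite{KN74}.

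For (b) take $l=\lfloor\frac1{10}\log(N/d)\rfloor$. If $N_0$ is large, then $l\geq\frac1{20}\log(N/d)$ and $\frac12e^{-4l}>\beta\sqrt{d/N}$. Moreover $d$ is large, because $N_0\leq d^{\alpha-1}$, so $l\leq\sqrt d$. By (a), $P\geq\binom dl\geq d^{l/2}\geq N^{l/(2\alpha)}$.
\end{proof}

\section{Proof of the bound for independent columns}

We prove Theorem \ref{general} with
\begin{equation*}
 Q=2^{1500},\qquad L=10^6Q.
\end{equation*}
We may assume $K\geq K_0$. Fix $\varepsilon\in[1/N,1)$. Append columns of independent uniform variables until the dimension is the least power of two not below $d+\log(1/\varepsilon)$. This does not decrease $D_N^*$, and the new columns are regular by Lemma \ref{examples}(a). From now on $d$ denotes the new dimension. Put
\begin{equation*}
 \delta=\sqrt{d/N},\qquad\rho=\min(d,\log N).
\end{equation*}
Since $e^{-\rho}\leq\varepsilon$, it suffices to prove $D_N^*\leq C_K\delta$ with probability at least $1-e^{-\rho}$. Since $D_N^*\leq1$, we may assume that $\delta$ is sufficiently small in terms of $K$. Set
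\begin{equation*}
 r=\lceil\log(1/\delta)\rceil,\qquad H=2r,\qquad J=\lceil r/100\rceil.
\end{equation*}
Then $r\leq\log(N/d)\leq2r$. After decreasing $m$ we may assume $m=Lr$.

A generic point of the cube is denoted by $t=(t_1,\ldots,t_d)$. For $R\subseteq[d]$ let $E_R$ be the operator which integrates out the variables $t_i$ with $i\in R$. Put $E_i=E_{\{i\}}$ and $E_R^\perp=\mathrm{Id}-E_R$. These are commuting orthogonal projections in $L^2(\lambda)$. We apply them only to step functions, and all identities below hold at every point. For $w\in(0,1]^d$ put
\begin{equation*}
 g_{w,i}(t)=\one_{[0,w_i)}(t_i)-w_i.
\end{equation*}

We first define the quantities which control the increments. Let $s_0$ be the least power of two not below $\min(d,2r)$, so that $s_0\leq\min(d,4r)$. Let
\begin{equation*}
 1\leq h\leq H,\qquad0\leq j<J,\qquad s\in\{s_0,2s_0,4s_0,\ldots,d\},\qquad\kappa=h+j+\log(d/s).
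\end{equation*}
A \textit{configuration} of type $(h,j,s)$ consists of a set $A\subseteq[d]$ with $|A|=s$, subsets $B,R_1,\ldots,R_{j+1}$ of $A$, and the restrictions to $A$ of two points $y'\leq y$ of $\Gamma_h$. For $T\subseteq[j]$ write $R_T=\bigcup_{l\in T}R_l$. For $i\in B$ define
\begin{equation*}
 P_i=\{l\in A\setminus R_{j+1}:l\notin B\text{ or }l<i\},
\end{equation*}
and let $V_i$ be the linear span of the $2^{j+1}$ functions
\begin{equation}\label{span}
 g_{w,i}(t)\prod_{l\in P_i\setminus R_T}\one_{[0,w_l)}(t_l),\qquad w\in\{y,y'\},\quad T\subseteq[j].
\end{equation}
On $V_i$ we use the norm
\begin{equation*}
 \|G\|_i=\Bigl(\mu\bigl(E_i(G^2)\bigr)+\frac mN\|G\|_\infty^2\Bigr)^{1/2}.
\end{equation*}
It depends on the point set only through the columns in $P_i$. Finally set
\begin{equation}\label{xi}
 \xi_i=\frac{\sqrt N}{9K2^{j+1}}\sup\{|\mu(G)|:G\in V_i,\ \|G\|_i\leq1\}.
\end{equation}

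\begin{lemma}\label{event1}
With probability at least $1-e^{-\rho}/2$, every configuration of every type $(h,j,s)$ satisfies
\begin{equation}\label{budget}
 m\sum_{i\in B}\log(1+\xi_i^2/m)\leq20s\kappa.
\end{equation}
\end{lemma}

\begin{proof}
Fix a configuration and $i\in B$, and condition on all columns except the $i$th. The numbers $y_i'$ and $y_i$ divide $[0,1)$ into at most three nonempty intervals $I_l$. Each $G\in V_i$ has the form $\sum_l\one_{I_l}(t_i)z_l(t)$, where $z_l$ depends only on the variables in $P_i$ and $|z_l|\leq\|G\|_\infty$. Since $E_iG=0$,
\begin{equation*}
 G=\sum_l(\one_{I_l}(t_i)-|I_l|)z_l,\qquad E_i(G^2)=\sum_l|I_l|z_l^2.
\end{equation*}
Apply (\ref{reg}) to each term. For $q\leq m$ this gives the conditional estimate
\begin{equation*}
 \|\mu(G)\|_{L^{2q}}\leq K\sqrt{\frac qN}\left(\sqrt{3\mu(E_i(G^2))}+3\sqrt{\frac mN}\|G\|_\infty\right)\leq K\sqrt{\frac{12q}N}\,\|G\|_i.
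\end{equation*}
By Auerbach's lemma, $V_i$ has a basis of unit vectors in which every vector of the unit ball has coefficients in $[-1,1]$. So the supremum in (\ref{xi}) is bounded by the sum of $|\mu(G)|$ over at most $2^{j+1}$ unit vectors, which are fixed under our conditioning. Hence $\EE\xi_i^{2q}\leq(12q/81)^q$ and, still conditionally,
\begin{equation*}
 \EE(1+\xi_i^2/m)^m\leq\sum_{q=0}^m\frac{\EE\xi_i^{2q}}{q!}\leq\sum_{q\geq0}\left(\frac{12e}{81}\right)^q\leq2.
\end{equation*}
The variable $\xi_i$ does not depend on the columns $l\in B$ with $l>i$. Integrating over the columns of $B$ in decreasing order gives $\EE\prod_{i\in B}(1+\xi_i^2/m)^m\leq2^s$. Thus (\ref{budget}) fails for this configuration with probability at most $2^se^{-20s\kappa}$.

By (\ref{count}) and $h\geq1$, the number of configurations of type $(h,j,s)$, multiplied by $2^s$, is at most
\begin{equation*}
 (ed/s)^s\,2^{(j+3)s}\,(e4^hd/s)^{2s}\leq e^{8s\kappa}.
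\end{equation*}
We have $s\kappa\geq s\log(ed/s)\geq\max(s,\log d)$. Either $s=d$ or $s\geq2r\geq\log(N/d)$, and in both cases $s\kappa\geq\rho/2$. Also $s\kappa\geq s(h+j)\geq(s+h+j)/2$. The total probability of failure is therefore at most
\begin{equation*}
 \sum_{h,j,s}e^{-12s\kappa}\leq e^{-\rho}\sum_{s\geq1}\sum_{h\geq1}\sum_{j\geq0}e^{-5(s+h+j)}\leq e^{-\rho}/2.\qedhere
\end{equation*}
\end{proof}

The next lemma says that few points violate many of the inequalities defining a box. It will control the error left after the last round.

\begin{lemma}\label{event2}
With probability at least $1-1/(2N)$ the following holds. For all $y\in\Gamma_H$, all $U\subseteq[d]$, all $\nu\in[J]^U$ and all $k\in[J]$, the function $Y(t)=\sum_{i\in U}\nu_i\one_{[y_i,1)}(t_i)$ satisfies
\begin{equation}\label{tail}
 \mu(\one_{\{Y\geq k\}})\leq e^J\bigl(Q^{-k}+2\delta^{3/2}\bigr)\exp\Bigl(2\sum_{i\in U}(1-y_i)Q^{\nu_i}\Bigr).
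\end{equation}
\end{lemma}

\begin{proof}
A \textit{pattern} of size $s$ consists of a set $S\subseteq[d]$ with $|S|=s$, a colouring of $S$ with colours from $[J]$, a vector $\nu\in[J]^S$, and the restriction to $S$ of a point $y\in\Gamma_H$. Put $a_i=1-y_i$ and $\chi_i(t)=\one_{[y_i,1)}(t_i)$. For $S'\subseteq S$ define
\begin{equation*}
 Y_{S'}=\sum_{c=1}^J\max\{\nu_i\chi_i:i\in S'\text{ has colour }c\},
\end{equation*}
where an empty maximum is zero.

For each pattern with $s\geq1$ fix a largest colour class $B$, so that $|B|\geq s/J$. Given $k\in[J]$ and $i\in B$, let $z_i$ be the indicator of $\{Y_{S\setminus B}\geq k-\nu_i\}$. We claim that with probability at least $1-1/(2N)$, for every such pattern and every $k\in[J]$, some $i\in B$ satisfies
\begin{equation}\label{good}
 \mu(\chi_iz_i)\leq2a_i\mu(z_i)+\frac{\delta^{3/2}}{\sqrt{sd}}.
\end{equation}
Fix the pattern and $k$, and condition on the columns outside $B$. Put
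\begin{equation*}
 \sigma_i=Na_i\mu(z_i),\qquad\tau=\frac{N\delta^{3/2}}{\sqrt{sd}}=\sqrt{\frac d{s\delta}}.
\end{equation*}
For small $\delta$ we have $\tau\geq4m$ and $\sqrt\tau\geq K^2m$. By (\ref{reg}) and Markov's inequality, (\ref{good}) fails for a given $i$ with probability at most
\begin{equation*}
 \left(\frac{K(\sqrt{m\sigma_i}+m)}{\sigma_i+\tau}\right)^{2m}\leq\left(\frac{K^2m}\tau\right)^m\leq\tau^{-m/2}.
\end{equation*}
These events are conditionally independent for $i\in B$. As $m\geq LJ$, they all occur with probability at most $\tau^{-Ls/2}$. By (\ref{count}), for small $\delta$ the number of choices of $k$ and of a pattern of size $s$ is at most
\begin{equation*}
 (ed/s)^sJ^{2s+1}(e4^Hd/s)^s\leq\bigl(\delta^{-3}(d/s)^2\bigr)^s\leq\tau^{6s}.
\end{equation*}
Since $(s/d)^s\leq e^s/d$, the claim fails with probability at most
\begin{equation*}
 \sum_{s=1}^d\left(\frac{s\delta}d\right)^{4s}\leq d^{-4}\sum_{s\geq1}(e\delta)^{4s}\leq\frac{\delta^2}{2d}=\frac1{2N}.
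\end{equation*}

Assume now that the conclusion of the claim holds. Put $\Pi_S=\prod_{i\in S}(1+2a_iQ^{\nu_i})$. We show by induction on $s$ that, for every pattern and every integer $k\leq J$,
\begin{equation}\label{ind}
 \mu(\one_{\{Y_S\geq k\}})\leq\bigl(Q^{-k}+2\delta^{3/2}\sqrt{s/d}\bigr)\Pi_S.
\end{equation}
This is trivial if $s=0$ or $k\leq0$. Otherwise choose $i\in B$ satisfying (\ref{good}). If $Y_S(t)\geq k>Y_{S\setminus\{i\}}(t)$, then $\chi_i(t)=1$ and the class $B$ contributes exactly $\nu_i$ to $Y_S(t)$. Thus
\begin{equation*}
 \one_{\{Y_S\geq k\}}\leq\one_{\{Y_{S\setminus\{i\}}\geq k\}}+\chi_iz_i.
\end{equation*}
Let $\gamma=Q^{-k}+2\delta^{3/2}\sqrt{(s-1)/d}$. By (\ref{good}) and the induction hypothesis for $S\setminus\{i\}$ and $S\setminus B$,
\begin{equation*}
 \mu(\one_{\{Y_S\geq k\}})\leq\gamma\Pi_{S\setminus\{i\}}+2a_iQ^{\nu_i}\gamma\Pi_{S\setminus\{i\}}+\frac{\delta^{3/2}}{\sqrt{sd}}=\gamma\Pi_S+\frac{\delta^{3/2}}{\sqrt{sd}}.
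\end{equation*}
This gives (\ref{ind}), because $2\sqrt{s-1}+1/\sqrt s\leq2\sqrt s$ and $\Pi_S\geq1$.

Finally colour the elements of $U$ independently and uniformly. If $Y(t)\geq k$, then some set of at most $k\leq J$ terms of $Y(t)$ already has sum at least $k$. Their indices receive different colours with probability at least $J!/J^J\geq e^{-J}$, and then $Y_U(t)\geq k$. Averaging (\ref{ind}) over the colourings proves (\ref{tail}).
\end{proof}

Both lemmas hold together with probability at least $1-e^{-\rho}$. For the rest of this section we fix a point set for which they hold. All further choices may depend on this point set.

\begin{lemma}\label{delete}
Let $1\leq h\leq H$, $F\in\mathcal F_h$ and $0\leq j<J$. Let $R_1,\ldots,R_j\subseteq[d]$ be arbitrary, and put $F_j=E_{R_j}^\perp\cdots E_{R_1}^\perp F$. For any weights $\omega_1,\ldots,\omega_d\geq0$ there is a set $R\subseteq[d]$ such that
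\begin{equation}\label{light}
 \sum_{i\in R}\omega_i\leq\frac{8000}m\sum_{i=1}^d\omega_i
\end{equation}
and
\begin{equation}\label{step}
 |\Delta(E_RF_j)|\leq CK\delta\,2^je^{(h+j)/100}\Bigl(\lambda(F_j^2)+4^jm(D_N^*+\delta)\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $F$ as in (\ref{link}). Rank the coordinates by decreasing weight, breaking ties arbitrarily, and let $A_s$ consist of the first $s$ of them. Define blocks $B_{s_0}=A_{s_0}$ and $B_s=A_s\setminus A_{s/2}$ for $s=2s_0,4s_0,\ldots,d$.

We inspect the blocks in order of increasing $s$, and the coordinates within a block in order of increasing index. Each coordinate is accepted or rejected. On reaching $i\in B_s$, let $P_i$ be the set of coordinates accepted so far, and define $V_i$ and $\xi_i$ by (\ref{span}) and (\ref{xi}). Accept $i$ if
\begin{equation*}
 \log(1+\xi_i^2/m)\leq\kappa/100,\qquad\kappa=h+j+\log(d/s).
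\end{equation*}
Let $R$ be the set of rejected coordinates.

For each $s$, the sets $A_s$, $B_s$, $R_1\cap A_s,\ldots,R_j\cap A_s$, $R\cap A_s$ and the restrictions of $y,y'$ form a configuration of type $(h,j,s)$. Its sets $P_i$ and variables $\xi_i$ are exactly those just used. So (\ref{budget}) holds for every block.

In particular at most $2000s/m$ coordinates of $B_s$ are rejected. For $s=s_0$ this number is at most $8000/L<1$, so there are none. Let $\omega_{(k)}$ be the $k$th largest weight. For every power of two $k\leq d$ we have $k\omega_{(k)}\leq2\sum_{k/2<l\leq k}\omega_{(l)}$. Therefore
\begin{equation*}
 \sum_{i\in R}\omega_i\leq\sum_{s>s_0}\frac{2000s}m\,\omega_{(s/2)}\leq\frac{8000}m\sum_{i=1}^d\omega_i,
\end{equation*}
which is (\ref{light}).

Since $b\leq(1+b)\log(1+b)$ for $b\geq0$, an accepted coordinate satisfies $\xi_i^2\leq e^{\kappa/100}m\log(1+\xi_i^2/m)$. Using (\ref{budget}) again and summing over the dyadic values of $s$, we get
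\begin{equation}\label{xisum}
 \sum_{i\notin R}\xi_i^2\leq\sum_s20s\kappa e^{\kappa/100}\leq Ce^{(h+j)/50}\sum_ss(d/s)^{1/50}\leq Cde^{(h+j)/50}.
\end{equation}

For $i\notin R$ define
\begin{equation*}
 G_i=E_{[d]\setminus(P_i\cup\{i\})}F_j-E_{[d]\setminus P_i}F_j.
\end{equation*}
These are martingale differences with respect to $\lambda$. Hence
\begin{equation}\label{mart}
 E_RF_j-\lambda(F_j)=\sum_{i\notin R}G_i,\qquad\sum_{i\notin R}\lambda(G_i^2)\leq\lambda(F_j^2).
\end{equation}
Expand $F_j=\sum_{T\subseteq[j]}(-1)^{|T|}E_{R_T}(f_y-\theta f_{y'})$. The term $E_{R_T}f_w$ contributes nothing to $G_i$ if $i\in R_T$. Otherwise it contributes the function (\ref{span}) multiplied by a product of some of the $w_l$. So $G_i\in V_i$, and $G_i$ is a combination of the functions (\ref{span}) with coefficients in $[-1,1]$. In particular $\|G_i\|_\infty\leq2^{j+1}$.

For $w,w'\in\{y,y'\}$ we have $|\lambda(g_{w,i}g_{w',i})|\leq1-y_i'$. An intersection of anchored boxes is an anchored box. Thus $E_i(G_i^2)$ is a combination of at most $4^{j+1}$ indicators of anchored boxes, with coefficients of absolute value at most $1-y_i'$. It follows that
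\begin{equation*}
 \mu(E_i(G_i^2))\leq\lambda(G_i^2)+4^{j+1}(1-y_i')D_N^*.
\end{equation*}
Since $\sum_i(1-y_i')\leq h\leq m$ and $d/N\leq\delta$, we obtain
\begin{equation}\label{normsum}
 \sum_{i\notin R}\|G_i\|_i^2\leq\lambda(F_j^2)+4^{j+1}m(D_N^*+\delta).
\end{equation}
By (\ref{mart}) and (\ref{xi}),
\begin{equation*}
 |\Delta(E_RF_j)|\leq\sum_{i\notin R}|\mu(G_i)|\leq\frac{9K2^{j+1}}{\sqrt N}\sum_{i\notin R}\xi_i\|G_i\|_i.
\end{equation*}
The Cauchy--Schwarz inequality with (\ref{xisum}) and (\ref{normsum}) gives (\ref{step}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Fix $h\leq H$ and $F\in\mathcal F_h$ as in (\ref{link}), and put $a_i=1-y_i'$. We choose $R_1,\ldots,R_J$ successively. Given $R_1,\ldots,R_j$, let $\nu_{i,j}$ be the number of these sets which contain $i$. Let $R_{j+1}$ be the set given by Lemma \ref{delete} for the weights $\omega_i=a_iQ^{\nu_{i,j}}$. With $F_0=F$ and $F_{j+1}=E_{R_{j+1}}^\perp F_j$ we have
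\begin{equation}\label{decomp}
 F=\sum_{j=0}^{J-1}E_{R_{j+1}}F_j+F_J.
\end{equation}
By (\ref{light}), each round multiplies the total weight by at most $1+8000Q/m$. All $J\leq r$ rounds together multiply it by at most $e^{8000Q/L}<1.01$. The initial weight is at most $h$. Hence
\begin{equation}\label{weight}
 \sum_{i=1}^da_i(Q^{\nu_{i,j}}-1)\leq\frac h{100}\leq\frac r{50}\qquad(0\leq j\leq J).
\end{equation}

We first estimate $\lambda(F_j^2)$. For $w\in\{y,y'\}$ consider the orthogonal expansion
\begin{equation}\label{anova}
 f_w=\sum_{u\subseteq[d]}\prod_{i\notin u}w_i\prod_{i\in u}g_{w,i}.
\end{equation}
The operator $E_{R_j}^\perp\cdots E_{R_1}^\perp$ keeps the terms for which $u$ meets each of $R_1,\ldots,R_j$, and annihilates the others. A surviving set has $\sum_{i\in u}\nu_{i,j}\geq j$. By (\ref{weight}),
\begin{equation*}
 \lambda\bigl((E_{R_j}^\perp\cdots E_{R_1}^\perp f_w)^2\bigr)\leq Q^{-j}\prod_{i=1}^d\bigl(w_i^2+Q^{\nu_{i,j}}w_i(1-w_i)\bigr)\leq Q^{-j}e^{h/100},
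\end{equation*}
because the $i$th factor is at most $1+a_i(Q^{\nu_{i,j}}-1)$. So $\lambda(F_j^2)\leq4Q^{-j}e^{h/100}$. Also $\lambda(F_j^2)\leq\lambda(F^2)\leq4\cdot2^{-h}$. The geometric mean of the two bounds gives
\begin{equation*}
 \lambda(F_j^2)\leq4Q^{-j/2}e^{-h/4}.
\end{equation*}
Insert this into (\ref{step}) and sum over $j$. Since $4e^{1/100}<5$, the result is
\begin{equation}\label{rounds}
 \sum_{j=0}^{J-1}|\Delta(E_{R_{j+1}}F_j)|\leq CK\delta\left(e^{-h/10}+5^Je^{h/100}\sqrt{m(D_N^*+\delta)}\right).
\end{equation}

It remains to treat $F_J$, which has $\lambda(F_J)=0$ and $|F_J|\leq2^J$. Put
\begin{equation*}
 U=R_1\cup\cdots\cup R_J,\qquad\nu_i=\nu_{i,J},\qquad Y(t)=\sum_{i\in U}\nu_i\one_{[y_i',1)}(t_i).
\end{equation*}
Expand $f_w$ as in (\ref{anova}), but only in the coordinates of $U$. The same argument gives the pointwise bound
\begin{equation*}
 |E_{R_J}^\perp\cdots E_{R_1}^\perp f_w(t)|\leq Q^{-J}\prod_{i\in U}\bigl(w_i+Q^{\nu_i}|g_{w,i}(t)|\bigr).
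\end{equation*}
If $t_i<w_i$, the $i$th factor is at most $1+a_i(Q^{\nu_i}-1)$. Otherwise $t_i\geq y_i'$, and the factor is at most $1+Q^{\nu_i}\leq Q^{2\nu_i}$. Thus $|F_J|\leq2Q^{2Y-J}e^{r/50}$ by (\ref{weight}). We use this bound where $Y<J/4$.

Where $Y\geq J/4$ we use $|F_J|\leq2^J$ and Lemma \ref{event2}, with the point $y'$ and $k=\lceil J/4\rceil$. We have $Q^{-J/4}\leq e^{-2r}\leq\delta^2$, and (\ref{weight}) gives $\sum_{i\in U}a_iQ^{\nu_i}\leq r/25$. Therefore
\begin{equation}\label{rest}
 |\Delta(F_J)|\leq\mu(|F_J|)\leq2Q^{-J/2}e^{r/50}+3(2e)^Je^{2r/25}\delta^{3/2}\leq C\delta^{7/5}.
\end{equation}

Now combine (\ref{decomp}), (\ref{rounds}) and (\ref{rest}) with Lemma \ref{chain}. We have
\begin{equation*}
 2^{-H}\leq\delta,\qquad H\delta^{2/5}\leq C,\qquad5^Je^{H/100}\sqrt m\leq C\delta^{-1/10}.
\end{equation*}
Summing over $h\leq H$ we arrive at
\begin{equation*}
 D_N^*\leq CK\delta+CK\delta^{9/10}\sqrt{D_N^*+\delta}\leq CK\delta+CK^2\delta^{9/5}+\tfrac12(D_N^*+\delta).
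\end{equation*}
Hence $D_N^*\leq C_K\delta$, as required.
\end{proof}

\section{Proof of main theorem and corollaries}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Let $m=\lceil L\log(N/d)\rceil$. For $k\in\Lambda(N,m)$ put $S(k)=\sum_{n=1}^Nk_n2^{n-1}$. Call a prime exceptional if it divides a nonzero $S(k)$. As $|S(k)|\leq4mN2^N$, (\ref{Lam}) shows that the number of exceptional primes is at most
\begin{equation*}
 (9mN^2)^{2m}\log_2(4mN2^N)\leq\exp\bigl(C\log N\log(N/d)\bigr).
\end{equation*}
Let $p$ be any other prime. The columns of (\ref{orbit}) are independent. Let $X'$ be one of them, and let $X$ be the vector in Lemma \ref{examples}(b). For $k\in\Lambda(N,m)$,
\begin{equation*}
 \EE e^{2\pi\mathrm ik\cdot X'}=\one_{\{p\text{ divides }S(k)\}}=\one_{\{S(k)=0\}}=\EE e^{2\pi\mathrm ik\cdot X}.
\end{equation*}
By Lemma \ref{transfer} the columns are $(m,CK_0)$-regular, and Theorem \ref{general} applies.

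(b) Classify the sets $u\subseteq[d]$ by the value of $\sum_{i\in u}x_{1,i}$ modulo one. There are at most $p$ classes, and the class of $u$ determines $\sum_{i\in u}x_{n,i}$ modulo one for every $n$. Apply Lemma \ref{lower}(b) with $P=p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{slow}]
Let $M_1=1$. For $n\geq2$ put $m_n=\lceil2L\log n\rceil$. Let $M_n$ be the least integer above $M_{n-1}$ such that $\sum_{l\leq n}k_lM_l\neq0$ for every $k\in\Lambda(n^2,m_n)$ whose last nonzero entry is $k_n$. Each $k$ excludes at most one value. So $M_n\leq M_{n-1}+1+|\Lambda(n^2,m_n)|$, and (\ref{Lam}) gives $M_n\leq\exp(C\log^2n)$.

Given $N\geq2d$, replace the points of index at most $\sqrt N$ by new independent uniform points. This changes $D_N^*$ by at most $N^{-1/2}$, and the columns remain independent. Let $X'$ be one of the new columns, let $m=\lceil L\log N\rceil$, and let $k\in\Lambda(N,m)$ be nonzero. Then $\EE e^{2\pi\mathrm ik\cdot X'}=0$. This is clear if $k_n\neq0$ for some $n\leq\sqrt N$. Otherwise the last nonzero entry has an index $n$ with $n^2>N$ and $m_n\geq m$, so $\sum_lk_lM_l\neq0$ by construction. Apply Lemma \ref{transfer}, with $X$ a vector of independent uniform variables, and then Theorem \ref{general}.

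For the converse, divide $[0,1)$ into $P=6\max_nM_n$ equal intervals. Classify $u\subseteq[d]$ by the interval which contains the sum, modulo one, of the coordinates of $x$ with index in $u$. These classes satisfy the hypothesis of Lemma \ref{lower}. For $l=\lfloor\frac1{40}\log N\rfloor$ and large $N$,
\begin{equation*}
 \log\binom dl\geq l\log(d/l)=\left(\tfrac1{80}+o(1)\right)\log^2N>\log P.
\end{equation*}
Thus $D_N^*\geq\frac12e^{-4l}\geq\frac12N^{-1/10}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gen}]
Let $m=\lceil L\log(N/d)\rceil$. In both parts the columns are independent, so by Theorem \ref{general} it suffices to show that they are $(m,C)$-regular.

(a) If $p\leq4mN$, all multipliers may be declared exceptional. Otherwise each nonzero $k\in\Lambda(N,m)$ defines a nonzero polynomial $\sum_nk_ng^{n-1}$ in $g$ over $\mathbb F_p$, with fewer than $N$ roots. Exclude all these roots. By (\ref{Lam}) their number is as stated. For every other $g$, the Fourier coefficients of a column vanish on $\Lambda(N,m)\setminus\{0\}$, and Lemmas \ref{examples}(a) and \ref{transfer} apply.

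(b) For $k\geq2m$, Lagrange interpolation shows that each column is $2m$-wise independent, with entries uniform on $\{0,\frac1\ell,\ldots,\frac{\ell-1}\ell\}$. Since $\ell\geq N$, Lemma \ref{examples}(a) applies.
\end{proof}

Finally we justify the claim that the order $\log(N/d)$ cannot be lowered. In Corollary \ref{gen}(b) take a prime $\ell\in[N,2N]$ and let $\iota$ assign to each residue its least nonnegative representative. Classify $u\subseteq[d]$ by the polynomial $\sum_{i\in u}\pi_i$. This gives at most $\ell^k\leq N^{2k}$ classes as in Lemma \ref{lower}. So for $N_0d\leq N\leq d^\alpha$, no choice of polynomials has $D_N^*\leq\beta\sqrt{d/N}$ unless $k\geq\log(N/d)/(80\alpha)$. For $k=2m$ the random columns are $(m,K_0)$-regular. Hence in this range Theorem \ref{general} also requires $m$ to be of order at least $\log(N/d)$.

\end{document}
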